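# Unlearning in Networks of Teams and Hierarchies of Learning Automata under Three-Valued Reinforcement

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feedforward networks of teams and hierarchies of $L_{R-I}$ automata are usually analyzed through an Ordinary Differential Equation (ODE) along which the expected reinforcement never decreases. We ask whether the algorithm retains this property at a fixed learning parameter when the network is allowed to grow. It does if the reinforcement takes two values, since the expected reinforcement is then a submartingale. For any three values, and every sufficiently small $b$, we construct a network whose performance falls with high probability from nearly the best value to nearly the worst. The network depends on $b$, has $O(b^{-1}\ln^{11}(1/b))$ automata, and uses the learning parameters $b$ and $b/\ln^8(1/b)$. A second construction, with no bound on its size, gives the same fall when all automata share any prescribed parameter $b\in(0,1)$. A variant of it learns the worst of three actions, however the three values are assigned to them. The environment in these examples is stationary and noise free.**

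## I. Introduction

Thathachar and Phansalkar [1] studied connectionist systems whose units are hierarchies of teams of learning automata. Every activated automaton applies the Linear Reward-Inaction ($L_{R-I}$) rule to a common reinforcement in $[0,1]$. For a fixed network, the state converges weakly to the solution of an ODE as the learning parameter tends to zero, and the expected reinforcement is nondecreasing along that solution. Their Remark 2 likens this to *absolute expediency* [2], the property that performance improves in conditional expectation at every step.

Absolute expediency holds for a single $L_{R-I}$ automaton with reinforcement in $[0,1]$; see [3]. Narendra and Wheeler [4] proved the corresponding monotonicity for a team with a common binary payoff. Hierarchies with coupled step sizes, or with a different payoff structure, are treated in [5] and [6]. Recent work on hierarchies [7] still takes its fixed-step $L_{R-I}$ guarantees from [1]. These results suggest that one small learning parameter might keep every network from losing much of its initial performance.

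We show that this is true if the reinforcement takes two values and false for every set of three values. The positive statement is a short extension of [4]. The main results are the examples. In them the ODE stays near the best attainable performance for all time, while the algorithm ends near the worst. One consequence is quantitative. Any upper bound on the learning parameters that excludes such a fall in all networks of at most $N$ automata must be $O(\ln^{11}N/N)$. Our networks are built for the given learning parameter, so there is no conflict with the weak convergence theorem of [1].

The examples use an effect of the variance of the reinforcement which the ODE omits. Related effects are known in population genetics, where variance can oppose or reverse selection [8], [9]. The effect here is only of order $b$, and the problem is to make it accumulate. We do so by alternating two mechanisms, somewhat as in Parrondo's games [10]. We know of no earlier example in which a common-payoff $L_{R-I}$ system loses a fixed amount of performance with high probability at arbitrarily small learning parameters.

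Section II describes the model. Section III computes the exact drift of the performance and settles the two-valued case. Section IV gives the examples, and Section V concludes. The longest proof is in the Appendix.

## II. The Learning Problem

### A. Environment

At each instant $k$ an independent context is drawn from a fixed distribution. The network produces an action and receives a Scalar Reinforcement Signal (SRS) $r(k)\in[0,1]$, whose law depends only on the context and that action.

All our examples use the following environment. Fix $0\le\rho_0<\rho_1<\rho_2\le1$. There are three actions, which return $\rho_0$, $\rho_1$ and $\rho_2$ with certainty. The context is uniform on $[0,1]$ and does not affect the SRS. The network uses its binary digits as a supply of finitely many independent uniform variables.

Let $\nu(S,w)$ be the law on $\{\rho_0,\rho_1,\rho_2\}$ with mean $S$ and mass $w$ at $\rho_1$. For $\mu>0$ it exists whenever
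$$\rho_0+\mu\le S\le\rho_2-\mu,\qquad 0\le w\le\mu .$$
Put $\kappa=(\rho_1-\rho_0)(\rho_2-\rho_1)$. The expectation of $(r-\rho_0)(r-\rho_2)$ under $\nu(S,w)$ is $-\kappa w$, so
$$E[r^2]=(\rho_0+\rho_2)S-\rho_0\rho_2-\kappa w. \tag{1}$$
Thus $w$ controls the variance at a fixed mean. Throughout, $0<\epsilon<(\rho_2-\rho_0)/2$.

### B. Networks

A network in [1] is a feedforward arrangement of units. A unit is a tree of subunits, one path of which is activated at each instant, and a subunit is a team of automata.

It is convenient to let every automaton $i$ draw an action $a_i$ from its probability vector $p_i$ at every instant, independently of the others and of the context. An automaton *plays* its action only if it is active. The automata can be numbered so that the following holds.

**(F)** Whether $i$ is active is determined by the context and the actions played by automata $1,\dots,i-1$. The output is determined by the context and all the actions played.

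Our examples need only two-level units. The first level is a fixed switch that reads the context and the outputs of earlier units. It activates either a team or an idle subunit. A final fixed unit computes the output. Every automaton in the examples has two actions and starts with probabilities $(1/2,1/2)$.

### C. Learning Algorithm

An active automaton is updated by
$$p_i(k+1)=p_i(k)+b_i\,r(k)\,\big(e(a_i(k))-p_i(k)\big), \tag{2}$$
where $e(a)$ is the unit vector of action $a$ and $0<b_i<1$. Inactive automata are unchanged. As in [1], the $b_i$ may differ between automata.

The performance is $f(p)=E[r\mid p]$, and $f_k=f(p(k))$. For a function $X$ of the state, $\Delta X$ is its one-step increment and $E\Delta X$ is the conditional mean of that increment.

## III. Analysis

Let $F(a)=E[r\mid a]$, where $a$ is the vector of all draws. We use the orthogonal decomposition $F=\sum_U F_U$ under the product distribution $p$ [11, Ch. 8]. Here $U$ ranges over sets of automata and $F_\emptyset=f(p)$. The function $F_U$ depends only on the $a_i$ with $i\in U$, and has mean zero in each of them.

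*Lemma 1:* For every network satisfying (F),
$$E\Delta f=\sum_{U\ne\emptyset}\Big(\prod_{i\in U}b_i\Big)\,E\big[r^{|U|}F_U(a)\big]. \tag{3}$$

*Proof:* The updated vector of automaton $i$ is $(1-t_i)p_i+t_ie(a_i)$, where $t_i=b_ir$ if $i$ is active and $t_i=0$ otherwise. Under the updated product distribution, $F_U$ has mean $F_U(a)\prod_{i\in U}t_i$.

It therefore suffices to show that $r^{|U|}F_U(a)$ integrates to zero over the event that some member of $U$ is inactive. Split this event according to the first inactive member $i$. By (F), each piece is determined without reference to $a_i$, and on it the output does not depend on $a_i$. Averaging over $a_i$ gives zero. □

*Theorem 1:* Suppose that the SRS takes only two values $\rho<\rho'$. For every network satisfying (F) and all $b_i\in(0,1)$, the sequence $f_k$ is a submartingale. For $z<\rho'$,
$$\text{Prob}\{f_k\le z\text{ for some }k\}\le\frac{\rho'-f_0}{\rho'-z}.$$

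*Proof:* On a two-point set, $r^s$ is an affine function of $r$ with slope $c_s>0$. Hence $E[r^sF_U]=c_sE[FF_U]=c_sE[F_U^2]\ge0$ for $U\ne\emptyset$. Apply Lemma 1, and then the maximal inequality to the nonnegative supermartingale $\rho'-f_k$. □

*Remark 1:* The terms of (3) with $|U|=1$ are always nonnegative, and they are the ones retained by the ODE. If all $b_i\le b$, the Cauchy–Schwarz inequality bounds the sum of the terms with $|U|=s$ by $b^s/4$ in absolute value. Thus $E\Delta f\ge-b^2/(4(1-b))$ for any SRS in $[0,1]$. A fixed expected loss needs $\Omega(b^{-2})$ steps, whereas a bounded interval of ODE time contains $O(b^{-1})$ steps.

The basic component of the examples is a *pair*. This is a team of two automata with parameter $b$ and actions $a,a'\in\{-1,1\}$, whose output is $\chi=aa'$. Let $u$ and $v$ be the mean actions, and put $s=1-u^2$ and $t=1-v^2$.

*Lemma 2:* Suppose that, when a pair is activated,
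$$E[r\mid a,a']=A+D\chi\ge\mu>0,\qquad E[r^2\mid a,a']=B+M\chi .$$
Then, conditionally on its activation,
$$E\Delta(uv)=bD(v^2s+u^2t)+b^2Mst, \tag{4}$$
$$-(b^2+2b|D|)\,s\le E\Delta s\le-(b^2\mu^2-2b|D|)\,s, \tag{5}$$
and (5) also holds for $t$.

*Proof:* We have $\Delta u=br(a-u)$ and $\Delta v=br(a'-v)$. Independence of the actions gives $E\Delta u=bDvs$, $E\Delta v=bDut$ and $E[\Delta u\,\Delta v]=b^2Mst$. This proves (4). For (5), use $\Delta s=-2u\Delta u-(\Delta u)^2$ together with $\mu^2\le E[r^2\mid a,a']\le1$. □

By (4), a pair is drawn toward the output with the larger second moment, even if that output has a slightly smaller mean.

We also need the familiar tendency of $L_{R-I}$ automata to lock onto an action (see [12, Sec. 2.2]), in a form valid inside a network.

*Lemma 3:* Consider a finite network of two-action automata in which activation depends on the context only through an index $\xi$ from a finite set. Suppose that $E[r\mid\xi,a]\ge m>0$ always.

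1) If an action of automaton $i$ has probability $q$ at a stopping time, the conditional probability that it is ever played afterward is at most $q/(b_im)$.
2) Almost surely, each automaton plays only one of its actions from some instant on. If the automaton is activated infinitely often, the probability of that action tends to one.

*Proof:*

1) Let $q_k$ be the probability of the action. Set $Z_k=q_k/(b_im)$ until the action is played, and $Z_k=1$ afterward. At an activation before it has been played, the mean of $Z_{k+1}$ is at most $q_k+(1-b_im)Z_k=Z_k$. So $Z$ is a nonnegative supermartingale, and the bound follows.

2) Start from any state and choose a most probable action for each automaton. Let $q_i\le1/2$ be the probability of the other action. Let $E^*$ refer to the process in which the chosen actions are forced. Each activation reduces $q_i$ in conditional mean by at least $b_imq_i$, so
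$$E^*\sum_k q_i(k)\,1\{i\text{ active at }k\}\le\frac1{2b_im}.$$
The probability that the unforced process never deviates from the chosen actions is
$$E^*\prod_k\prod_{i\text{ active at }k}(1-q_i(k))\ \ge\ \exp\Big(-\sum_i\frac1{b_im}\Big),$$
by $1-q\ge e^{-2q}$ and Jensen's inequality. This bound does not depend on the state, so Lévy's zero-one law gives the first assertion. By the conditional Borel–Cantelli lemma, the sum of the SRS over infinitely many activations diverges. The second assertion then follows from (2). □

## IV. Networks That Unlearn

### A. A Network of Nearly Linear Size in $1/b$

*Example 1:* Fix the constants
$$\mu=\epsilon/4,\qquad M_0=\kappa\mu/5,\qquad c=\mu^2M_0/128,\qquad\theta=M_0/50 .$$
For small $b$, put $\Lambda=\ln(1/b)$ and
$$\delta=cb,\quad\beta=b/\Lambda^8,\quad J=\lceil2/(\theta\delta)\rceil,\quad L=\lceil6\log_2\Lambda\rceil,\quad n=\lceil\Lambda^{11}\rceil .$$

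The network has $J$ stages, each consisting of a *gate* and a *bank*. A gate is a team of $L$ automata with actions $\{0,1\}$ and parameter $\beta$. A bank consists of $n$ pairs with parameter $b$.

At every instant a score $S$ is set to $\rho_2-\epsilon$, and the stages $j=1,\dots,J$ are processed in order as follows.

1) Activate gate $j$. Stop if any of its automata plays $0$.
2) Activate one pair of bank $j$, chosen by an independent uniform index taken from the context. Call its output $\chi_j$, and add $\delta(\theta-\chi_j)$ to $S$.
3) Stop if $j=J$ or if $S$ lies outside $I=(\rho_0+\epsilon/2,\ \rho_2-\epsilon/2)$.

On stopping, the network outputs a sample from $\nu(S,w)$. Here $w=\mu$ if the last pair activated gave $\chi=-1$, and $w=0$ otherwise. For small $b$ the score stays in $[\rho_0+\mu,\rho_2-\mu]$, so this law exists.

*Theorem 2:* Fix $\rho_0<\rho_1<\rho_2$ and $\epsilon$. For all sufficiently small $b$, the network of Example 1 has $O(b^{-1}\ln^{11}(1/b))$ automata, with learning parameters $b$ and $b/\ln^8(1/b)$, and satisfies
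$$f_0\ge\rho_2-\epsilon,\qquad\text{Prob}\{f_k\le\rho_0+\epsilon\text{ for all large }k\}\ge1-b .$$

*Proof:* See the Appendix. □

*Remark 2:* The mechanism is as follows. An unused bank offers a gain of $\theta\delta$, so its gate learns to open. All $L$ automata must agree, and the gate therefore opens abruptly after a long delay. It locks before the bank has changed appreciably. While the next gate is still nearly closed, the bank controls the variance of the SRS. It then drifts toward $\chi=1$ and loses at least $2\theta\delta$. When the next gate opens, control of the variance passes to an unused bank, and the loss already incurred remains in the score.

By [1, Lemma 2], the ODE of this network has performance at least $\rho_2-\epsilon$ at all times. Taking $b$ to be a large constant times $\ln^{11}N/N$ in Theorem 2 gives the restriction on learning parameters stated in Section I.

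### B. A Common Learning Parameter

Example 1 gives its gates a smaller parameter so that they respond reliably to a gain of order $b$. We now remove this feature at the cost of size. For the rest of this section all automata have the same parameter $b\in(0,1)$, which need not be small.

*Definition 1:* Fix finitely many output laws with positive means, called *leaves*. A *tournament* is a finite network that reads an index $\xi$, uniform on a finite set, and selects a leaf as a function of $\xi$ and the actions played. It outputs a sample of that leaf, using a further independent variable from the context.

By Lemma 3, the leaf selected for index $\xi$ is eventually a fixed leaf $\varphi(\xi)$, and $f_k$ converges to the average over $\xi$ of the means of these leaves. The *initial distribution* of a tournament is that of the leaf selected at $k=0$. Its *final distribution* is that of $\varphi(\xi)$, taken over both the run and an independent uniform $\xi$.

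*Definition 2:* Let $K$ be either a pair or a single automaton with output $\chi=\pm1$. In the *$K$-contest* between leaves $l$ and $l'$, the output $-1$ selects $l$ and the output $1$ selects $l'$. The leaf eventually selected is the *winner*, and $W_K(l,l')$ is the probability that the output settles at $1$.

By symmetry, $W_K(l',l)=1-W_K(l,l')$. If $K$ is a single automaton and $l'$ has the larger mean, then $W_K(l,l')>1/2$. Indeed, its mean action has drift $bD(1-u^2)$ with $D>0$.

*Lemma 4:* Let $\mathcal T_-$ and $\mathcal T_+$ be tournaments with initial distributions $P_\pm$ and final distributions $Q_\pm$. For either choice of $K$, there are tournaments $\mathcal T^{(n)}$ with initial distribution $(P_-+P_+)/2$ and the following property. As $n\to\infty$, their final distributions converge to that of the winner of a $K$-contest between independent leaves drawn from $Q_-$ and $Q_+$.

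*Proof:* Use the index $(\xi_-,\xi_+,j)$, whose components are independent, with $j$ uniform on $\{1,\dots,n\}$. Provide a separate copy of $K$ for every value of this index. The selected copy plays first. According to its output, either $\mathcal T_-$ is run on $\xi_-$ or $\mathcal T_+$ is run on $\xi_+$, and the other is idle.

Let $m$ be the least mean of a leaf, and fix $\gamma>0$. In a given state of a tournament, the most probable actions determine a route and a leaf for each index. Call the state *$\gamma$-frozen* if the probabilities of the other actions, summed over the automata on these routes, total at most $\gamma bm$. By Lemma 3(2), a tournament running alone is eventually $\gamma$-frozen, and its routes then lead to its final leaves.

Except with probability $T^2/n$, the first $T$ values of $j$ are distinct. Given this, every copy of $K$ used in that period is in its initial state. Its output is then a fair sign, independent of $\xi_\pm$ and of the past. Up to time $T$ we may therefore couple $\mathcal T_-$ and $\mathcal T_+$ with independent isolated runs, each advanced a binomial number of steps. Let $\varphi_\pm$ be the final maps of those runs. Choose $T$, independently of $n$, so that with probability at least $1-\gamma$ both states at time $T$ are $\gamma$-frozen with leaf maps $\varphi_\pm$.

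Now apply Lemma 3(1) in the combined network. Except with probability $2\gamma$, the two tournaments act as the fixed maps $\varphi_\pm$ at all later instants. On that event the network agrees with one in which they are replaced by these maps at time $T$.

In the latter network, every previously unused copy of $K$ plays exactly the contest between $\varphi_-(\xi_-)$ and $\varphi_+(\xi_+)$. The used copies form a fraction at most $T/n$. The total variation error is thus at most $3\gamma+(T^2+T)/n$. □

The next lemma combines many weak contests. The amplification by repeated self-composition follows an idea of Moore and Shannon [13].

*Lemma 5:* Let $0<\mu<(\rho_2-\rho_0)/4$. Let $\nu_0$ be a law on $\{\rho_0,\rho_1,\rho_2\}$ with mean $S\in(\rho_0+2\mu,\ \rho_2-2\mu]$. There is a tournament which initially selects $\nu_0$ with probability at least $1-\mu$ and has $E\lim_kf_k\le\rho_0+3\mu$.

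*Proof:* Put $\delta=\kappa\mu^3b^3/32$. For $j\ge1$ define the leaves
$$\nu_{2j-1}=\nu(S-(j-2)\delta,\ \mu),\qquad\nu_{2j}=\nu(S-j\delta,\ 0).$$
End the list at the first even index $H$ for which the mean is at most $\rho_0+2\mu$. All the means lie in $[\rho_0+\mu,\rho_2-\mu]$.

We first show that each leaf beats its predecessor, with probability greater than $1/2$, in a suitable contest. From $\nu_{2j}$ to $\nu_{2j+1}$ the mean rises by $\delta$, so a single automaton serves.

From $\nu_{2j-1}$ to $\nu_{2j}$ the mean falls by $2\delta$, and we use a pair. In Lemma 2, $D=-\delta$, and (1) gives $M\ge\kappa\mu/2-2\delta\ge\kappa\mu/4$. By (5), $E(s+t)$ is multiplied at each step by at most $1-b^2\mu^2/2$. Hence $\sum_kE(s+t)\le4/(b^2\mu^2)$. Sum (4) over time, keeping the nonnegative term $b^2Mst$ only at $k=0$. This gives
$$2W_K-1=\lim_kE[uv]\ \ge\ \frac{b^2\kappa\mu}4-\frac{4\delta}{b\mu^2}\ =\ \frac{b^2\kappa\mu}8>0 .$$

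Let $\mathcal P$ be the closure of the set of all (initial, final) distributions of tournaments on these leaves. The limiting operation in Lemma 4 is continuous, so $\mathcal P$ is closed under it. Write $\langle l\rangle$ for the point mass at leaf $l$. We prove by induction that $(\langle0\rangle,\langle l\rangle)\in\mathcal P$. For $l=0$, take a network without automata.

Assume the claim for $l$, and choose $K$ with $W=W_K(l,l+1)>1/2$. Write
$$[x,y]=\big((1-x)\langle0\rangle+x\langle l+1\rangle,\ \ (1-y)\langle l\rangle+y\langle l+1\rangle\big).$$
Both $[0,0]$ and $[1,1]$ belong to $\mathcal P$. A contest of $[x,y]$ against $[0,0]$ gives $[x/2,Wy]$. Therefore $[2^{-d},W^d]\in\mathcal P$ for every $d$.

A contest of $[x,y]$ against itself gives
$$[x,\ y+(2W-1)y(1-y)].$$
Repeating this drives any $y>0$ to $1$ and leaves $x$ unchanged. Thus $[2^{-d},1]\in\mathcal P$ for all $d$, and hence $[0,1]\in\mathcal P$. This completes the induction.

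Finally, choose a tournament within $\mu$ of $(\langle0\rangle,\langle H\rangle)$ in total variation. □

*Theorem 3:* For every $\rho_0<\rho_1<\rho_2$, every $\epsilon$ and every $b\in(0,1)$, there is a finite network with common parameter $b$ such that
$$f_0\ge\rho_2-\epsilon,\qquad\text{Prob}\{\lim_kf_k\le\rho_0+\epsilon\}\ge1-\epsilon .$$

*Proof:* Apply Lemma 5 with $\mu=\epsilon^2/4$ and $\nu_0=\nu(\rho_2-2\mu,0)$. Then $f_0\ge\rho_2-3\mu$. Markov's inequality, applied to $\lim_kf_k-\rho_0$, gives the second assertion. □

### C. Learning the Worst Action

So far the designer of the network has known which action returns which value. This knowledge is unnecessary.

*Theorem 4:* For every $\rho_0<\rho_1<\rho_2$, every $\epsilon$ and every $b\in(0,1)$, there is a finite network with common parameter $b$ whose initial output is uniform on the three actions and which has the following property. Under each of the six assignments of the three values to the actions,
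$$\text{Prob}\{\lim_kf_k\le\rho_0+\epsilon\}\ge1-\epsilon .$$

*Proof:* Let $\nu_0$ have masses $1/6,1/3,1/2$ at $\rho_0,\rho_1,\rho_2$. Choose $\mu<\min(1/12,\epsilon^2/8)$ small enough for Lemma 5 to apply. Relabeling the actions of the resulting tournament gives a network $\mathcal T_g$ for each assignment $g$.

Let $\lambda_g$ be the initial output distribution of $\mathcal T_g$. Its three masses increase strictly with the values assigned by $g$, and the six $\lambda_g$ are permutations of one another. By the rearrangement inequality, under assignment $g$ the law $\lambda_g$ has a strictly larger mean than the other five.

Build a selecting tournament with the six leaves $\lambda_g$. Start from a uniform choice made by the index. Repeatedly apply Lemma 4 to two copies of the current tournament, with $K$ a single automaton. The initial distribution stays uniform. Under assignment $g$, the limiting operation raises the final probability $y$ of leaf $g$ to at least $y+(2W-1)y(1-y)$, for a fixed $W>1/2$. Finitely many rounds, with sufficiently large $n$ in each, make $y\ge1-\mu$ under all six assignments.

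Now replace each leaf $\lambda_g$ by $n'$ copies of $\mathcal T_g$, chosen by a new independent index. The copies use context variables independent of those of the selector. The initial output is the average of the $\lambda_g$, which is uniform. No leaf of any $\mathcal T_g$ is a point mass, so Lemma 3 applies under every assignment with some $m>0$.

Choose $T$ so that, under every assignment, the isolated selector is $\mu$-frozen at time $T$ and has its final leaf map, with probability at least $1-\mu$. Take $n'\ge T^2/\mu$. Except with probability $\mu$, the new index does not repeat before time $T$, and the selector then evolves as it does in isolation. By Lemma 3(1), once frozen it keeps its leaf map forever except with probability $\mu$.

Each unused copy of $\mathcal T_g$ that the selector reaches now runs as it would alone. The used copies form a fraction at most $\mu$. Adding these four errors, the selection error and the bound of Lemma 5 gives $E\lim_kf_k\le\rho_0+8\mu$. Markov's inequality completes the proof. □

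*Remark 3:* There is a simple remedy. Replace $r$ by one random bit of mean $r$, and broadcast that bit to all automata. Neither $f$ nor the ODE changes, and Theorem 1 applies. Thus two algorithms on the same network can have the same ODE, while the performance of one is a submartingale and that of the other falls as in Theorem 2. The bit must be shared, since independent rounding at each automaton leaves (3) unchanged.

## V. Conclusion

The monotonicity of the ODE for networks of $L_{R-I}$ automata carries over to the algorithm, uniformly over all networks, exactly when the set of reinforcement values has at most two elements. With any three values, a network constructed for the given learning parameter can lose almost all of its performance. This requires only $1/b$ automata, up to logarithmic factors, if two learning parameters are allowed. With a common parameter it occurs in some finite network.

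We have not proved that the size in Theorem 2 is the least possible, nor that polynomial size suffices with a common parameter. The examples also depend on switches that leave subunits inactive. They do not settle whether a single team, with every automaton updated at every instant, can unlearn to the same extent.

## Appendix

*Proof of Theorem 2:* Constants depend only on $\rho_0,\rho_1,\rho_2$ and $\epsilon$, and $b$ is taken sufficiently small. An event is *negligible* if its probability is $O(b^d)$ for every $d$. All estimates are uniform over the automata, so unions over them remain negligible.

We use Freedman's inequality [14]. If a martingale starts at zero, has increments at most $B$, and has total predictable quadratic variation at most $V$, then it ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2Bx))$.

The number of automata is $J(L+2n)=O(\Lambda^{11}/b)$. Lemma 3 applies with $m=\mu$. In the current state, define:

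- $p_{ji}$, the probability that automaton $i$ of gate $j$ draws $1$, and $\Pi_j=\prod_ip_{ji}$;
- $\alpha_j$ and $\pi_j=\alpha_j\Pi_j$, the probabilities that gate $j$ and bank $j$ are activated;
- $y_j$ and $h_j$, the averages of $uv$ and of $s+t$ over the pairs of bank $j$.

Note that $\alpha_{j+1}\le\pi_j$. The draw $\chi_j$ has mean $y_j$ and is independent of the activation of bank $j$. Hence
$$f=\rho_2-\epsilon+\delta\sum_j\pi_j(\theta-y_j).$$
Initially $y_j=0$, so $f_0\ge\rho_2-\epsilon$.

For $l\ge j$ the probability $\pi_l$ is proportional to $p_{ji}$, and the other terms of $f$ do not involve $p_{ji}$. The drift of a two-action automaton with parameter $\beta$ is $\beta p(1-p)\,df/dp$ [1, Lemma 1]. This and (2) give
$$E\Delta p_{ji}=\beta\delta(1-p_{ji})\sum_{l\ge j}\pi_l(\theta-y_l),\qquad E(\Delta p_{ji})^2\le\beta^2\alpha_j(1-p_{ji}). \tag{6}$$

Introduce the clocks
$$G_j(k)=\sum_{k'<k}\alpha_j(k'),\qquad A_j(k)=\sum_{k'<k}\pi_j(k'),$$
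which satisfy $G_1\ge A_1\ge G_2\ge A_2\ge\cdots$. Put $T_1=\Lambda^{10}/b^2$ and $T_2=\Lambda^{13}/b^2$. Let $\sigma$ be the first instant at which one of the following fails for some $j$ or $i$.

- (C1) If $G_j\le T_2$, then $p_{ji}\le(1+1/L)/2$.
- (C2) If $A_j\le T_1$, then $y_j\le\theta/2$.
- (C3) If $A_j\le T_1$, then $p_{ji}\ge(1-1/L)/2$.

Each process below is stopped at $\sigma$, or earlier when the relevant clock passes its bound. Steps 1–3 show that $\{\sigma<\infty\}$ is negligible.

*Step 1: Gates do not open early.* Let $k<\sigma$ and $G_j\le T_2$. For all $l\ge j$, (C1) gives
$$\Pi_l\le3\cdot2^{-L}\le3\Lambda^{-6}\le1/4 .$$
Thus $\sum_{l\ge j}\pi_l\le4\Lambda^{-6}\alpha_j$. By (6), the accumulated drift of $p_{ji}$ is at most
$$8\beta\delta\Lambda^{-6}(T_2+1)=O(1/\Lambda)<1/(4L).$$
Its martingale part has increments at most $2\beta$ and predictable variation at most $\beta^2(T_2+1)=O(\Lambda^{-3})$. By Freedman's inequality, the event that this part reaches $1/(4L)$ is negligible. So is the failure of (C1) at $\sigma$.

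*Step 2: Banks change slowly.* Let $k<\sigma$ and $A_j\le T_2$. Then $\Pi_l\le1/4$ for $l>j$. Condition on the activation of a particular pair of bank $j$ and on its actions. The law of the SRS depends on those actions only through $\chi_j$, so Lemma 2 applies.

The score on arrival is independent of these actions. Later stages change it by at most $2\delta(1/4+1/16+\cdots)$ in expected absolute value. Therefore $|D|\le2\delta=2cb$.

A later bank is activated with conditional probability at most $1/4$. Hence $E[w\mid\chi_j=-1]\ge3\mu/4$ and $E[w\mid\chi_j=1]\le\mu/4$. By (1),
$$1\ge M\ge\kappa\mu/4-4\delta\ge M_0 .$$

Put $\tau=b^2\pi_j/n$. Average (4) and (5) over the bank, using $st\ge\max(0,s+t-1)$ and $4c\le\mu^2/2$. This yields
$$\tau\big(M_0(h_j-1)_+-2ch_j\big)\le E\Delta y_j\le2\tau, \tag{7}$$
$$-2\tau h_j\le E\Delta h_j\le-\tfrac12\mu^2\tau h_j . \tag{8}$$

The quantities $y_j$ and $h_j$ change only when bank $j$ is activated, and then by $O(b/n)$. Consider any fixed Lipschitz function of them. Until $A_j$ passes $T_2$, its martingale part has predictable variation $O(b^2T_2/n^2)=O(\Lambda^{-9})$. By Freedman's inequality:

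($*$) For any fixed $x>0$, the event that this martingale part reaches $x$ in absolute value is negligible.

Until $A_j$ passes $T_1$, the accumulated drift of $y_j$ is at most $2b^2(T_1+1)/n=O(1/\Lambda)$. By ($*$), the failure of (C2) at $\sigma$ is negligible.

*Step 3: Gates do not close.* Let $k<\sigma$ and $A_j\le T_1$. Then (C2) applies to every $l\ge j$, and (6) gives
$$E\Delta p_{ji}\ge\tfrac12\beta\delta\theta\,\pi_j(1-p_{ji}). \tag{9}$$
By (C3), $\Pi_j\ge2^{-L}/4\ge\Lambda^{-6}/8$. Thus $E\Delta p_{ji}\ge\lambda E(\Delta p_{ji})^2$, where
$$\lambda=\frac{\delta\theta}{16\beta\Lambda^6}=\frac{c\theta\Lambda^2}{16}.$$
We have $\lambda\beta\le1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. The stopped process $\exp(-\lambda p_{ji})$ is therefore a supermartingale. The probability that $p_{ji}$ falls $1/(2L)$ below its initial value is at most $\exp(-\lambda/(2L))$. Hence the failure of (C3) at $\sigma$ is negligible.

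*Step 4: Gates lock open.* Let $\zeta_j$ be the first instant with $A_j>T_1$. By (9), the stopped process $(1-p_{ji})\exp(\beta\delta\theta A_j/2)$ is a supermartingale. Consequently
$$E\big[1-p_{ji}(\zeta_j);\ \zeta_j<\sigma\big]\le\exp(-c\theta\Lambda^2/2).$$
By Lemma 3(1), outside a negligible event no automaton of gate $j$ plays $0$ from $\zeta_j$ on.

*Step 5: Banks lock with a loss.* Define
$$\Phi_j=y_j+\frac{M_0}8(h_j-1)_+^2-\frac{M_0}{32}h_j .$$
Suppose that $k<\sigma$ and $A_j\le T_2$. By convexity, (8) and $h_j\le2$, the second term has drift at least $-M_0\tau(h_j-1)_+$. By (8), the third has drift at least $M_0\mu^2\tau h_j/64=2c\tau h_j$. Adding (7) shows that the stopped $\Phi_j$ is a submartingale. It starts at $M_0/16$.

Let $\zeta_j'$ be the first instant with $A_j>T_2$. By ($*$), outside a negligible event $\Phi_j(\zeta'_j)\ge M_0/20$ whenever $\zeta'_j<\infty$.

By (8), the stopped process $h_j\exp(\mu^2b^2A_j/(2n))$ is a supermartingale, so
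$$E\big[h_j(\zeta_j');\ \zeta'_j<\sigma\big]\le2\exp(-\mu^2\Lambda^2/4). \tag{10}$$
Outside a negligible event, it follows that $h_j\le M_0/100$ and $y_j\ge\Phi_j\ge M_0/20$ at $\zeta_j'$.

The probabilities of the less probable actions in the bank sum to at most $nh_j$. By (10) and Lemma 3(1), outside a negligible event none of these actions is played from $\zeta'_j$ on. Each $u$ and $v$ then keeps its sign and grows in absolute value. So $y_j$ changes by at most $h_j(\zeta_j')$, and
$$y_j(k)\ge M_0/20-M_0/100=2\theta\qquad\text{for all }k\ge\zeta'_j .$$

*Step 6: Final performance.* Discard the negligible events above, whose union has probability at most $b$. Since the clocks are ordered, $A_j\to\infty$ exactly for $j\le j^*$, for some $j^*\in\{0,\dots,J\}$.

For $j\le j^*$, gate $j$ is almost surely activated infinitely often. Step 4 and Lemma 3(2) give $\Pi_j\to1$, and Step 5 gives $y_j\ge2\theta$ for all large $k$.

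If $j^*<J$, then $\pi_{j^*+1}(k)$ is summable. Moreover $\Pi_{j^*+1}$ is bounded away from zero. This follows from (C3) if $\zeta_{j^*+1}=\infty$, and from Step 4 otherwise. Hence $\alpha_{j^*+1}\to0$.

Now condition on the state at a large instant $k$. With probability tending to one as $k\to\infty$, the processing at that instant ends in one of two ways. Either the score leaves $I$ within the first $j^*$ stages, or $j^*=J$ and all the stages are completed.

The increments $\delta(\theta-\chi_j)$, $j\le j^*$, are independent. Each has a range of length $2\delta$ and a mean of at most $-\theta\delta$. By Hoeffding's maximal inequality [15], their centered partial sums ever reach $\epsilon/2$ with probability at most
$$\exp\big(-\epsilon^2/(8J\delta^2)\big)=\exp(-\Omega(1/b))<\epsilon/4 .$$
Outside this event the score cannot leave $I$ at the upper end. Nor can it remain in $I$ for $J$ stages, since $J\theta\delta\ge2$.

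For all large $k$, the final score is therefore at most $\rho_0+\epsilon/2$ with probability at least $1-\epsilon/2$. Since $f_k$ is the mean of that score, $f_k\le\rho_0+\epsilon$. □

## References

[1] M. A. L. Thathachar and V. V. Phansalkar, "Convergence of teams and hierarchies of learning automata in connectionist systems," *IEEE Trans. Syst. Man Cybern.*, vol. 25, 1995.

[2] S. Lakshmivarahan and M. A. L. Thathachar, "Absolutely expedient learning algorithms for stochastic automata," *IEEE Trans. Syst. Man Cybern.*, vol. 3, pp. 281–286, 1973.

[3] T. Börgers, A. J. Morales, and R. Sarin, "Expedient and monotone learning rules," *Econometrica*, vol. 72, pp. 383–405, 2004.

[4] K. S. Narendra and R. M. Wheeler, "An N-player sequential stochastic game with identical payoffs," *IEEE Trans. Syst. Man Cybern.*, vol. 13, pp. 1154–1158, 1983.

[5] M. A. L. Thathachar and K. R. Ramakrishnan, "A hierarchical system of learning automata," *IEEE Trans. Syst. Man Cybern.*, vol. 11, pp. 236–241, 1981.

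[6] K. S. Narendra and K. Parthasarathy, "Learning automata approach to hierarchical multiobjective analysis," *IEEE Trans. Syst. Man Cybern.*, vol. 21, pp. 263–273, 1991.

[7] J. Armstrong, "Hierarchical learning automata without a shared reinforcement signal: Recovering the environment response from action-probability changes," arXiv:2605.00921, 2026.

[8] J. H. Gillespie, "Natural selection for within-generation variance in offspring number," *Genetics*, vol. 76, pp. 601–606, 1974.

[9] G. W. A. Constable, T. Rogers, A. J. McKane, and C. E. Tarnita, "Demographic noise can reverse the direction of deterministic selection," *Proc. Natl. Acad. Sci. USA*, vol. 113, pp. E4745–E4754, 2016.

[10] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, vol. 402, p. 864, 1999.

[11] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge: Cambridge University Press, 2014.

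[12] C. Oyarzun and J. Ruf, "Convergence in models with bounded expected relative hazard rates," arXiv:1208.3088.

[13] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, pp. 191–208, 1956.

[14] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
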